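\documentclass[reprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\CG}{C^{\rm G}}
\newcommand{\CL}{C^{\rm L}}

\begin{document}

\title{Provable generalization for dynamical simulation via an elementary argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum neural network trained on the short-time evolution of random product states can simulate long-time dynamics on typical states. Gibbs \emph{et al.} made this precise with a lower bound on the simulation fidelity, whose proof imports a chaining-based generalization bound and four comparisons between error measures. Here we prove their theorem from scratch with two short lemmas, for both the global and the local cost and with no loss in the explicit constants. The only probabilistic inequalities used are Markov's inequality and the union bound. The argument also strengthens the theorem. For $K$ trainable gates and $N$ training states, the statistical error decays as $K\log(KN)/N$ instead of $\sqrt{K\log(K)/N}$, and for the local cost it no longer carries a factor of the number of qubits.
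\end{abstract}

\maketitle

\paragraph*{Introduction}

Simulating time evolution is a central task for quantum computers~\cite{feynman,lloyd}, and on noisy hardware the reachable times are limited by circuit depth. Variational fast forwarding~\cite{cirstoiu} addresses this limit by learning an approximate diagonalization of one time step, whose powers can then be run at fixed depth. In the Resource-Efficient Fast Forwarding (REFF) algorithm of Gibbs \emph{et al.}~\cite{gibbs}, the diagonalization is learned from random product states. Their main theorem bounds the long-time fidelity in terms of the training cost, whatever optimizer is used.

Their proof rests on five earlier results. The most demanding is the generalization bound of Ref.~\cite{caro22}, which is derived from covering numbers at all scales through Rademacher complexity and chaining. The others compare local with global costs~\cite{khatri}, product with entangled inputs~\cite{caro23}, the Haar-averaged fidelity with the Hilbert-Schmidt test cost~\cite{horodecki,nielsen}, and that cost after one step with its value after many~\cite{cirstoiu}.

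We know of no later proof of the whole theorem, but simpler tools exist for parts of it. Favre, Angrisani and Holmes~\cite{favre} obtained the tight comparison between product and entangled inputs by working in the Pauli basis. They leave the finite-sample step to results such as Ref.~\cite{caro22}. For that step one can try a single covering net with Hoeffding's inequality, as is done for another class of unitaries in Ref.~\cite{autonomous}. For $K$ gates and $N$ samples this gives the rate $\sqrt{K\log(KN)/N}$, which misses the rate in the theorem by a factor that is unbounded in $N$.

In this letter, we give a short proof that assumes none of these results. It comes from two observations. First, the trained circuit is best compared with a \emph{subnormalized} multiple of the target unitary. The expected training cost controls this distance directly, and the distance telescopes over time steps. The Hilbert-Schmidt test cost and the second moments of the $n$-qubit Haar measure then never enter. Second, this route leaves a factor of $4/3$ to spare in front of the training cost. We therefore need not show that the training cost is close to its mean, only that it is not much below three quarters of its mean. That follows from rounding the gates once and applying Markov's inequality, with no chaining.

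The individual devices are known. Our Pauli calculation is the product-state case of the one in Ref.~\cite{favre}, and the orthogonality behind it also appears in Ref.~\cite{hcp}. Controlling average simulation errors by the Frobenius norm follows Ref.~\cite{zhao}, and covering a circuit gate by gate follows Ref.~\cite{caro22}. Trading a constant factor for a faster rate is classical in learning theory~\cite{haussler}, and fast rates for quantum learning problems appear in Refs.~\cite{hkp,chen}. Our contribution is the arrangement that makes these devices sufficient for the full theorem.

\medskip

\paragraph*{General Framework}

Let $H$ be an $n$-qubit Hamiltonian and $d=2^n$. We write $E=e^{-iH\Delta t}$ for the exact time step and $U$ for a unitary approximation to it, such as a Trotter circuit. Their distance in the Schatten $2$-norm is $\epsilon=\norm{U-E}_2$.

A quantum neural network (QNN) with $K\geq1$ parameterized local gates is a set $\mathcal{V}$ of circuits of the form
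\begin{equation}\label{eq:qnn}
V=B_KG_KB_{K-1}\cdots B_1G_1B_0\,.
\end{equation}
The $B_k$ are arbitrary fixed unitaries. Each $G_k$ is a trainable unitary on a fixed set of at most $q$ qubits, and different gates may share parameters. Constants hidden by $\mathcal{O}$ depend only on $q$.

\medskip

\paragraph*{REFF algorithm}

REFF uses the ansatz $V_t=WD_tW^\dagger$, with $D_t$ diagonal and $D_{Mt}=D_t^M$, and trains $V=V_{\Delta t}$. (If a gate of $W$ and its inverse in $W^\dagger$ are counted as one gate, replace $K$ by $2K$ below.) All we need from this structure is $V_{M\Delta t}=V^M$.

The training data are $N$ pairs $(\ket{\Psi^{(j)}},U\ket{\Psi^{(j)}})$, where $\ket{\Psi^{(j)}}=\bigotimes_{i=1}^n\ket{\psi_i^{(j)}}$ and all factors are independent Haar-random qubit states. The loss on one state and the global training cost are
\begin{align}
\ell_V(\Psi)&=1-|\bra{\Psi}U^\dagger V\ket{\Psi}|^2\,,\\
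\CG(V)&=\frac1N\sum_{j=1}^N\ell_V(\Psi^{(j)})\,.
\end{align}
Let $\Pi_i^{(j)}$ project qubit $i$ onto $\ket{\psi_i^{(j)}}$, and let $\ket{\chi_j}=V^\dagger U\ket{\Psi^{(j)}}$. The local training cost is
\begin{equation}
\CL(V)=\frac1{nN}\sum_{j=1}^N\sum_{i=1}^n\bra{\chi_j}\big(\id-\Pi_i^{(j)}\big)\ket{\chi_j}\,.
\end{equation}

\medskip

\paragraph*{Simulation Error Bounds}

The figure of merit after $M$ steps is
\begin{equation}
\overline F(V,M)=\Ex_\phi\,|\bra{\phi}(E^M)^\dagger V^M\ket{\phi}|^2\,,
\end{equation}
where $\ket{\phi}$ is a Haar-random $n$-qubit state. Theorem~1 of Ref.~\cite{gibbs}, in its formal version, states that with probability at least $1-\delta$ the trained circuit $V$ obeys
\begin{align}
\overline F&\geq1-2M^2\Big[\frac{\epsilon^2}{d+1}+4\CG(V)\Big]-\mathcal{O}(M^2s)\,,\label{eq:targetG}\\
\overline F&\geq1-2M^2\Big[\frac{\epsilon^2}{d+1}+4n\CL(V)\Big]-\mathcal{O}(nM^2s)\label{eq:targetL}
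\end{align}
for global and local training respectively, where
\begin{equation}
s=\sqrt{\frac{K\ln K}{N}}+\sqrt{\frac{\ln(1/\delta)}{N}}\,.
\end{equation}
We obtain both bounds from the following stronger statement.

\begin{thm}[Simulation error at a fast rate -- Informal]\label{thm:informal}
With high probability over the training data, every $V\in\mathcal{V}$ and every positive integer $M$ satisfy
\begin{align}
\overline F(V,M)&\geq1-M^2\Big[\frac{4\epsilon^2}{3d}+8\CG(V)\Big]\nonumber\\
&\hphantom{\geq1}-\mathcal{O}\Big(M^2\,\frac{K\ln(2KN)}{N}\Big)\,.
\end{align}
The same holds with $n\CL(V)$ in place of $\CG(V)$, with the last term unchanged.
\end{thm}

The proof passes through one intermediate quantity, the mean loss $R(V)=\Ex_\Psi\,\ell_V(\Psi)$ on a fresh random product state. Appendix~\ref{app:gen} bounds $R$ by $\frac43\CG$ plus a statistical term. Appendix~\ref{app:proofs} shows that $1-\overline F\leq M^2(\frac{4\epsilon^2}{3d}+6R)$. The product $6\cdot\frac43=8$ is exactly the coefficient required in Eq.~\eqref{eq:targetG}.

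\medskip

\paragraph*{Discussion}

The fidelity guarantee for REFF thus needs only a Pauli expansion, a telescoping sum and a union bound. The shorter proof also lowers the data requirement. To make the statistical term at most $\varepsilon$ at fixed confidence, Eq.~\eqref{eq:targetL} calls for $N=\tilde{\mathcal{O}}(M^4Kn^2/\varepsilon^2)$ training states. By Theorem~\ref{thm:informal}, $N=\tilde{\mathcal{O}}(M^2K/\varepsilon)$ suffices for either cost.

Like the original theorem, ours counts distinct training states. It does not address the number of measurement shots, or whether an optimizer can reach a small cost. It also leaves unexplained the numerical finding of Ref.~\cite{gibbs} that a single training state can be enough for the XY model.

\begin{thebibliography}{99}

\bibitem{feynman} R.~P. Feynman, Simulating physics with computers, Int. J. Theor. Phys. \textbf{21}, 467 (1982).

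\bibitem{lloyd} S.~Lloyd, Universal quantum simulators, Science \textbf{273}, 1073 (1996).

\bibitem{cirstoiu} C.~C\^{\i}rstoiu \emph{et al.}, Variational fast forwarding for quantum simulation beyond the coherence time, npj Quantum Inf. \textbf{6}, 82 (2020).

\bibitem{gibbs} J.~Gibbs, Z.~Holmes, M.~C. Caro, N.~Ezzell, H.-Y. Huang, L.~Cincio, A.~T. Sornborger, and P.~J. Coles, Dynamical simulation via quantum machine learning with provable generalization, arXiv:2204.10269 (2022).

\bibitem{caro22} M.~C. Caro \emph{et al.}, Generalization in quantum machine learning from few training data, Nat. Commun. \textbf{13}, 4919 (2022), arXiv:2111.05292.

\bibitem{khatri} S.~Khatri \emph{et al.}, Quantum-assisted quantum compiling, Quantum \textbf{3}, 140 (2019).

\bibitem{caro23} M.~C. Caro \emph{et al.}, Out-of-distribution generalization for learning quantum dynamics, Nat. Commun. \textbf{14}, 3751 (2023), arXiv:2204.10268.

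\bibitem{horodecki} M.~Horodecki, P.~Horodecki, and R.~Horodecki, General teleportation channel, singlet fraction, and quasidistillation, Phys. Rev. A \textbf{60}, 1888 (1999).

\bibitem{nielsen} M.~A. Nielsen, A simple formula for the average gate fidelity of a quantum dynamical operation, Phys. Lett. A \textbf{303}, 249 (2002).

\bibitem{favre} J.~Favre, A.~Angrisani, and Z.~Holmes, Universal bounds for out-of-distribution unitary learning, arXiv:2610.03690 (2026).

\bibitem{autonomous} K.~Srimahajariyapong \emph{et al.}, Autonomous quantum machine learning via Riemannian gradient-based optimization, arXiv:2611.27815 (2026).

\bibitem{hcp} H.-Y. Huang, S.~Chen, and J.~Preskill, Learning to predict arbitrary quantum processes, PRX Quantum \textbf{4}, 040337 (2023).

\bibitem{zhao} Q.~Zhao, Y.~Zhou, A.~F. Shaw, T.~Li, and A.~M. Childs, Hamiltonian simulation with random inputs, Phys. Rev. Lett. \textbf{129}, 270502 (2022), arXiv:2111.04773.

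\bibitem{haussler} D.~Haussler, Decision theoretic generalizations of the PAC model for neural net and other learning applications, Inf. Comput. \textbf{100}, 78 (1992).

\bibitem{hkp} H.-Y. Huang, R.~Kueng, and J.~Preskill, Information-theoretic bounds on quantum advantage in machine learning, Phys. Rev. Lett. \textbf{126}, 190505 (2021), arXiv:2101.02464.

\bibitem{chen} Q.~Chen \emph{et al.}, Near-optimal prediction error estimation for quantum machine learning models, preprint (2025); cited from memory.

\end{thebibliography}

\clearpage
\appendix
\onecolumngrid
\counterwithin{thm}{section}
\counterwithin{lem}{section}
\counterwithin{corol}{section}
\counterwithin{rmk}{section}

\begin{center}
\large Supplementary Material for\\
``Provable generalization for dynamical simulation via an elementary argument''
\end{center}

\section{A multiplicative generalization bound for unitary compiling}\label{app:gen}

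We first bound the mean loss by the training cost. Set
\begin{equation}
r=2^q\,,\qquad L=(8rKN)^{2r^2K}\,,
\end{equation}
and write $\norm{\cdot}_\infty$ for the operator norm.

\begin{lem}[Mean loss versus training cost]\label{lem:gen}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over the training data, every $V\in\mathcal{V}$ satisfies
\begin{equation}
R(V)\leq\frac43\,\CG(V)+\frac{8}{3N}\ln\frac{eL}{\delta}\,.
\end{equation}
\end{lem}

\begin{proof}
A circuit is determined by at most $2r^2K$ numbers in $[-1,1]$, namely the real and imaginary parts of the entries of its trainable gates. Cut $[-1,1]$ into $8rKN$ intervals of length $h=1/(4rKN)$, and group the circuits by the intervals in which these numbers fall. There are at most $L$ nonempty groups. Fix a representative of each before drawing the data. If $V'$ represents the group of $V$, then exchanging the gates one at a time gives, for every state $\Psi$,
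\begin{equation}\label{eq:round}
|\ell_V(\Psi)-\ell_{V'}(\Psi)|\leq2\norm{V-V'}_\infty\leq2\sum_{k=1}^K\norm{G_k-G_k'}_\infty\leq2K\sqrt{2r^2}\,h\leq\frac1N\,.
\end{equation}

For $x\in[0,1]$ we have $e^{-x/2}\leq1-\frac x2+\frac{x^2}8\leq1-\frac38x$. The training states are independent, so each representative satisfies
\begin{equation}
\Ex\,e^{-N\CG(V')/2}\leq\Big(1-\frac38R(V')\Big)^N\leq e^{-3NR(V')/8}\,.
\end{equation}
By Markov's inequality, $e^{3NR(V')/8-N\CG(V')/2}$ exceeds $L/\delta$ with probability at most $\delta/L$. Hence, with probability at least $1-\delta$, all representatives obey
\begin{equation}
R(V')\leq\frac43\,\CG(V')+\frac8{3N}\ln\frac L\delta\,.
\end{equation}
By Eq.~\eqref{eq:round}, replacing $V'$ by $V$ on both sides costs at most $\frac1N+\frac4{3N}\leq\frac8{3N}$.
\end{proof}

\section{Proofs of the simulation error bounds}\label{app:proofs}

\subsection{Simulating with a small mean loss}

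The next step involves no training data. We use the normalized norm $\norm{A}_\tau=\sqrt{\Tr[A^\dagger A]/d}$. The Pauli strings are orthonormal for this norm, and multiplying $A$ on either side by a unitary leaves it unchanged. Since $\Ex_\phi\ket{\phi}\bra{\phi}=\id/d$, we also have $\Ex_\phi\norm{A\ket{\phi}}^2=\norm{A}_\tau^2$.

\begin{lem}[Simulation error versus mean loss]\label{lem:sim}
For every unitary $V$ and every positive integer $M$,
\begin{equation}
1-\overline F(V,M)\leq M^2\Big[\frac{4\epsilon^2}{3d}+6R(V)\Big]\,.
\end{equation}
\end{lem}

\begin{proof}
Expand $U^\dagger V=\sum_Pa_PP$ in Pauli strings, and let $z=a_{\id}$. Unitarity gives $\sum_P|a_P|^2=1$, so $|z|\leq1$. The three Bloch coordinates of a Haar-random qubit have mean zero, are uncorrelated, and have mean square $1/3$. Multiplying over independent qubits, we get $\Ex_\Psi[\bra{\Psi}P\ket{\Psi}\bra{\Psi}Q\ket{\Psi}]=\delta_{PQ}\,3^{-|P|}$, where $|P|$ counts the non-identity factors of $P$. Therefore
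\begin{equation}\label{eq:pauli}
R(V)=\sum_P\big(1-3^{-|P|}\big)|a_P|^2\geq\frac23\sum_{P\neq\id}|a_P|^2=\frac23\norm{V-zU}_\tau^2\,.
\end{equation}

For unit vectors $u$ and $v$, the infidelity $1-|\langle u|v\rangle|^2$ is the squared distance from $v$ to the line $\mathbb{C}u$. It is thus at most $\norm{v-z^Mu}^2$. Take $u=E^M\ket{\phi}$ and $v=V^M\ket{\phi}$, and average over $\phi$. Using $|z|\leq1$,
\begin{equation}\label{eq:telescope}
\sqrt{1-\overline F(V,M)}\leq\norm{V^M-(zE)^M}_\tau
=\Big\lVert\sum_{m=0}^{M-1}V^{M-1-m}(V-zE)(zE)^m\Big\rVert_\tau
\leq M\norm{V-zE}_\tau\,.
\end{equation}
Finally, the triangle inequality, the bound $(a+b)^2\leq\frac43a^2+4b^2$ and Eq.~\eqref{eq:pauli} give
\[
\norm{V-zE}_\tau^2\leq\Big(\frac{\epsilon}{\sqrt d}+\norm{V-zU}_\tau\Big)^2\leq\frac{4\epsilon^2}{3d}+6R(V)\,.\qedhere
\]
\end{proof}

\subsection{Training with the global or local cost function}

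We can now state and prove Theorem~\ref{thm:informal} with all constants.

\begin{thm}[Simulation error at a fast rate -- Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $\mathcal{V}$ be a QNN as in Eq.~\eqref{eq:qnn}, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the $N$ product training states, every $V\in\mathcal{V}$ and every positive integer $M$ satisfy
\begin{equation}\label{eq:formal}
\overline F(V,M)\geq1-M^2\Big[\frac{4\epsilon^2}{3d}+8\,\CG(V)+\frac{16}{N}\ln\frac{eL}{\delta}\Big]\,,
\end{equation}
as well as the same inequality with $n\CL(V)$ in place of $\CG(V)$.
\end{thm}

\begin{proof}
Inserting Lemma~\ref{lem:gen} into Lemma~\ref{lem:sim} gives Eq.~\eqref{eq:formal}. For the local cost we repeat the argument of Ref.~\cite{khatri}, directly on the training set. For each $j$ the projectors $\Pi_i^{(j)}$ commute, and in a common eigenbasis one sees that
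\begin{equation}
\id-\ket{\Psi^{(j)}}\bra{\Psi^{(j)}}=\id-\prod_{i=1}^n\Pi_i^{(j)}\leq\sum_{i=1}^n\big(\id-\Pi_i^{(j)}\big)\,.
\end{equation}
Taking the expectation value in $\ket{\chi_j}$ and averaging over $j$ yields $\CG(V)\leq n\CL(V)$.
\end{proof}

It remains to check that this contains the original statement. The hypothesis below excludes only the degenerate case in which $\ln K=0$ and the confidence is below one half.

\begin{corol}[Theorem 1 of Ref.~\cite{gibbs}]\label{cor:gibbs}
Suppose that $K\geq2$ or $\delta\leq1/2$. With probability at least $1-\delta$, Eqs.~\eqref{eq:targetG} and~\eqref{eq:targetL} hold for the circuit returned by any optimization procedure.
\end{corol}

\begin{proof}
Both bounds are trivial if $s\geq1$, so let $s<1$. Theorem~\ref{thm:formal} covers all of $\mathcal{V}$ at once, and hence the trained circuit. Since $d\geq2$, we have $\frac4{3d}\leq\frac2{d+1}$. The hypothesis gives $K/N\leq s^2/\ln2$, and $\ln x\leq\sqrt x$ gives $\ln(KN)\leq2\ln K+\sqrt{N/K}$. Thus
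\[
\frac1N\ln\frac{eL}\delta\leq\frac{1+\ln(1/\delta)+2r^2K\,[\ln(8r)+2\ln K]}{N}+2r^2\sqrt{\frac KN}=\mathcal{O}(s^2+s)=\mathcal{O}(s)\,.\qedhere
\]
\end{proof}

\begin{rmk}
The single-qubit Haar measure entered only through the first two moments of the Bloch vector. Any single-qubit $2$-design, such as the six stabilizer states, may replace it. The test states entered only through $\Ex_\phi\ket{\phi}\bra{\phi}=\id/d$, so the fidelity may be averaged over any $1$-design, such as an orthonormal basis.
\end{rmk}

\begin{rmk}
The variable-structure corollaries of Ref.~\cite{gibbs} follow too. Suppose that at most $\Gamma_\kappa$ circuit structures with $\kappa$ trainable gates are allowed, for each $\kappa\geq1$. Apply Theorem~\ref{thm:formal} to each with failure probability $\delta/(2^\kappa\Gamma_\kappa)$ and take a union bound. If the selected structure has $K$ gates, this adds $K\ln2+\ln\Gamma_K$ to the logarithm in Eq.~\eqref{eq:formal}. Corollary~\ref{cor:gibbs} then holds with $s+\sqrt{\ln(\Gamma_K)/N}$ in place of $s$.
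\end{rmk}

\end{document}
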